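# FINE-GRAINED COMPLEXITY OF COUNTERFACTUAL EXPLANATIONS FOR REGISTER AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual queries for deterministic $k$-register automata are known to be solvable in polynomial time for fixed $k$. We study how far the degree of this polynomial can be lowered when the automaton is fixed and the sequence has length $n$. For Hamming distance and unit-cost edit distance, we give an $\tilde O(n^k)$ algorithm. Its exponent is optimal unless formula satisfiability can be solved exponentially faster than by exhaustive search. For Dynamic Time Warping (DTW) with the discrete cost, we obtain the exponent $\max(2,k+\frac12)$. This exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis. It is also optimal, unconditionally, for $(\min,+)$-circuits that take the costs of matches as inputs. The clique lower bound extends to DTW with the cost $|a-b|$, for which we have no matching algorithm.

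## 1 INTRODUCTION

A counterfactual explanation of a classifier's decision is a nearby input on which the decision changes. The paper *Complexity of Formal Explainability for Sequential Models* (henceforth CFE) studies such explanations for sequences of rational numbers, under Hamming distance, edit distance and DTW. Its most general positive result is that deterministic $k$-register automata ($k$-DRA) admit polynomial-time counterfactual queries when $k$ is fixed.

That algorithm finds a shortest path in a graph whose vertices record a state, a position and all register values. For a fixed automaton, the graph has $O(n^{k+2})$ edges under Hamming and edit distance, and $O(n^{k+3})$ under DTW. Hong et al. (2025) extend the method to other costs, again with $O(n^{k+3})$ edges, and observe PSPACE-hardness when $k$ is part of the input. Neither work gives a lower bound for fixed $k$.

Since these graphs have at least order $n^{k+1}$ vertices, one might expect the exponent $k+1$ for all three distances. We find that the distances behave differently. Put
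$$e_k=\max(2,\,k+\tfrac12).$$

| Distance | Earlier graph size | Our running time | Our lower bound on the exponent |
|---|---|---|---|
| Hamming, unit-cost edit | $O(n^{k+2})$ | $\tilde O(n^k)$ | $k$, assuming formula satisfiability is hard |
| DTW, discrete cost | $O(n^{k+3})$ | $\tilde O(n^{e_k})$ | $e_k$, conditionally for combinatorial algorithms and unconditionally for $(\min,+)$-circuits |
| DTW, absolute cost | $O(n^{k+3})$ | – | $e_k$, conditionally for combinatorial algorithms |

Each lower bound uses a single automaton for each $k$. The extra half under DTW arises because one letter of the counterfactual can be stretched over a long part of the input. That letter carries one of $\sqrt n$ values between distant positions without occupying a register. Our algorithm shows that, for the discrete cost and $k\ge2$, stretching adds no more than this half to the exponent.

Several ingredients come from earlier work. Our satisfiability reduction combines the variable splitting of Pătraşcu & Williams (2010) with branching programs, following Abboud et al. (2016). Clique lower bounds for one fixed language are known for context-free parsing (Abboud et al., 2015). Our DTW blocks adapt the range-mode gadget of Chan et al. (2014), and the case $k=1$ follows the 4-clique reduction for dynamic reachability of Jin & Xu (2022). The circuit bound uses the counting method of Schnorr (1976), Jerrum & Snir (1982) and Gashkov & Sergeev (2012). The algorithm works with orbits (see Bojańczyk, 2019), and alternates between cutting and simplifying, as Chan (2013) does for Klee's measure problem.

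**Organization:** Section 2 gives definitions. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 discusses limitations. Two proofs appear in full in the appendix.

## 2 PRELIMINARIES

**Basic notation:** Let $[N]=\{1,\dots,N\}$. The notation $\tilde O$ hides polylogarithmic factors. Hidden constants may depend on the automaton. We use a word RAM that compares two letters in constant time. The letters of our hard instances have $O(\log n)$ bits.

**Distances:** Hamming distance counts substitutions. Edit distance counts substitutions, insertions and deletions. A DTW *alignment* of $v$ and $w$ is a sequence of pairs from $(1,1)$ to $(|v|,|w|)$, in which each step increases one or both coordinates by one. Its cost is the sum of $c(v_i,w_j)$ over its pairs, and the DTW distance is the least such cost. We consider both costs used in CFE. The *discrete* cost is $0$ for equal letters and $1$ otherwise. The *absolute* cost is $|a-b|$.

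**Register automata:** A $k$-DRA has finitely many states and registers $r_1,\dots,r_k$, initially $0$. A transition has a guard, which compares the registers, the current letter and rational constants using $<,\le,=$. (Constants in guards are also allowed in the proof of Theorem 2 of CFE and by Hong et al.) A transition may assign to each register a constant, a register value or the current letter. At most one transition is enabled at any time. Adding a sink and swapping final and non-final states complements the language. An automaton is *acyclic* if its state graph is.

**Counterfactual queries:** The *radius* $\rho(v)$ is the infimum of $d(v,w)$ over all $w$ classified differently from $v$. A query asks whether some such $w$ satisfies $d(v,w)\le\tau$. For the three integer-valued distances, this holds exactly when $\rho(v)\le\tau$. For the absolute cost we allow rational $\tau$.

**Example 1.** A 1-DRA recognizes the non-decreasing sequences. The Hamming radius of a rejected sequence is $n$ minus the length of its longest non-decreasing subsequence, so it can be computed in time $O(n\log n)$ (Fredman, 1975). Theorem 4 gives near-linear time for every 1-DRA. By Theorem 2, the same result for DTW would detect 4-cliques in $N$-vertex graphs in time $\tilde O(N^2)$.

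**Hardness assumptions:** Our reductions are unconditional. Two hypotheses turn them into lower bounds.

The first says that, for every $\varepsilon>0$, satisfiability of Boolean formulas with $s$ variables and size $M$ cannot be decided in time $2^{(1-\varepsilon)s}M^{O(1)}$. It follows from the same statement for CNF formulas of unbounded width, which remains open after the recent refutations of the Exponential Time Hypothesis (see MIT Hardness Group et al., 2026).

The second says that, for $h\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects an $h$-clique in time $O(N^{h-\varepsilon})$ (see Jin & Xu, 2022). The customary term "combinatorial" is informal and excludes methods such as fast matrix multiplication. Theorem 3 gives a counterpart in a formal model.

## 3 LOWER BOUNDS FOR COUNTERFACTUAL QUERIES

### 3.1 HAMMING AND EDIT DISTANCE

**Theorem 1.** *For every $k\ge2$ there is a $k$-DRA with the following property. Suppose its counterfactual queries under Hamming distance, edit distance or discrete DTW can be answered in time $O(n^{k-\varepsilon})$, where $0<\varepsilon\le1$. Then formula satisfiability can be decided in time $2^{(1-\varepsilon/k)s}M^{O(1)}$.*

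*Proof.* A *command* is a triple $(i,f_0,f_1)$ with $i\in[k]$ and $f_0,f_1:[6]\to[6]$. Encode the finitely many commands by distinct negative integers. A *script* is a non-empty sequence of commands, each followed by a non-empty list of positive numbers. To execute a script on $x_1,\dots,x_k$, start with the value $1$. At each command, apply $f_1$ if $x_i$ occurs in its list, and $f_0$ otherwise.

The automaton accepts $x_1\cdots x_k\,0\,\sigma$ if all $x_i$ are positive, $\sigma$ is a script, and its execution ends in $\{2,3,4,5\}$. It stores the $x_i$ in its registers and everything else in its finite control.

By Spira (1971) and Barrington (1989), a formula can be converted in polynomial time into a sequence of triples, each consisting of a variable and two permutations $f_0,f_1$ of $[5]$. The composition of the permutations selected by an assignment is a 5-cycle if the formula is satisfied, and the identity otherwise.

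Split the variables into $k$ groups of size $\lceil s/k\rceil$, padding if needed. Number the assignments of each group by $[N]$, where $N=2^{\lceil s/k\rceil}$. Our script $\sigma$ begins with $k$ commands, the $i$th of which sends every value to $6$ unless $x_i\in[N]$. It then has one command for each triple, whose list contains the assignments of the relevant group that make the variable true. All maps fix $6$.

The sequence $v=(-\frac12)^k\,0\,\sigma$, which begins with $k$ copies of $-\frac12$, is rejected and has length $N\cdot M^{O(1)}$. A satisfying assignment gives an accepted sequence within distance $k$ under all three distances.

Conversely, let $w=x_1\cdots x_k\,0\,\sigma'$ be accepted and within distance $k$. If some $x_i$ were matched to an equal letter, that letter would lie in $\sigma$. Each of the first $k+1$ letters of $v$ would then cost at least one, which is impossible. Hence each $x_i$ costs at least one, and nothing else costs anything. The two zeros are therefore matched, and $\sigma,\sigma'$ are at distance zero. They can differ only by consecutive repetitions inside lists, so they execute identically. Thus $x_1,\dots,x_k$ encode a satisfying assignment, and one query decides satisfiability. $\square$

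### 3.2 DYNAMIC TIME WARPING

**Theorem 2.** *Let $k\ge1$ and $h=2e_k=\max(4,2k+1)$. For each of the two DTW costs there is an acyclic $k$-DRA such that $h$-clique detection in $N$-vertex graphs reduces to one counterfactual query on a sequence of length $O(N^2)$. The reduction is combinatorial and takes time $O(N^2)$.*

*For the absolute cost, finding the minimum weight of an $h$-clique, with polynomially bounded non-negative integer edge weights, reduces in the same way to computing the radius.*

For $0<\varepsilon\le1$, an $O(n^{e_k-\varepsilon})$ algorithm would therefore detect $h$-cliques in time $O(N^{h-2\varepsilon})$. Both reductions pass through an intermediate problem.

**Block programs:** A *schedule* is a sequence of $m$ instructions. Each is applied to a pair $(y,y')$ and has one of three forms:

- $\mathrm{load}_i$ requires $y\le y'$ and sets $r_i:=y'$.
- $\mathrm{test}_i$ requires $y\le r_i\le y'$.
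- $\mathrm{raise}_i$ requires $r_i=y\le y'$ and sets $r_i:=y'$.

Each register is loaded before any other use. A $k$-DRA can execute an instruction while reading $y$ and then $y'$. For $\mathrm{load}_i$, it temporarily keeps $y$ in $r_i$.

A *block program* of width $N$ supplies two objects for every $j\in[m]$ and $u\in[N]$. The first is a set $E_{j,u}\subseteq[N]$. The second is a family $I_{j,u}$ of at most $N$ pairwise disjoint intervals $[y,y']$ with integer endpoints $1\le y<y'=O(N^2)$. The members of these sets and families are the program's *items*.

A *solution* chooses *keys* $u_1,\dots,u_{m+1}\in[N]$ with $u_{j+1}\in E_{j,u_j}$, together with intervals $[y_j,y'_j]\in I_{j,u_j}$ on which all instructions succeed. It *uses* these $2m$ items.

**Lemma 1.** *There is a schedule with $k$ registers, depending only on $k$, with the following property. From an $h$-partite graph with parts $V_1,\dots,V_h$ of size $N$, one can build in time $O(N^2)$ a block program whose solutions correspond bijectively to the $h$-cliques. Every edge has its own item, which a solution uses exactly when its clique contains that edge.*

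*Proof.* Identify each part with $[N]$. For $a\in[N]$ and $0\le b\le2N+1$, define the code $\langle a,b\rangle=2((2N+2)a+b)$. Unless specified below, $E_{j,u}=[N]$ for $j<m$ and $E_{m,u}=\{1\}$.

First load each register, using for key $u$ the intervals $[\langle u,b\rangle-1,\langle u,b\rangle]$ with $b\in[N]$. Now $r_i=\langle x_{2i-1},x_{2i}\rangle$ for arbitrary vertices $x_p\in V_p$.

To *probe* a stored vertex $x_p$, test its register. For key $u$, use the intervals $[c,c+1]$, where $c$ ranges over the $N$ codes in which this vertex equals $u$. A probe succeeds exactly when the key equals $x_p$.

To *check* a pair $x_p,x_{p'}$, probe $x_p$, taking for $E_{j,u}$ the neighbours of $u\in V_p$ in $V_{p'}$. Then probe $x_{p'}$. We check every pair $p<p'\le2k$ once.

*Case $k\ge2$.* We exchange $x_{2k}$ for one of its neighbours in two steps.

1. Apply $\mathrm{raise}_k$ with the intervals $[\langle a,u\rangle,\langle a,N+1\rangle]$, $a\in[N]$. This forces $u=x_{2k}$. Let the next key be any neighbour $x_{2k+1}\in V_{2k+1}$ of $u$.
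2. Apply $\mathrm{raise}_k$ with the intervals $[\langle a,N+1\rangle,\langle a,N+1+u\rangle]$, $a\in[N]$.

Now $r_k=\langle x_{2k-1},N+1+x_{2k+1}\rangle$. Using this shifted code in the probes, check $x_p,x_{2k+1}$ for every $p<2k$.

*Case $k=1$.* Append four steps.

1. Probe $x_2$, and let the next key be a neighbour $x_3\in V_3$.
2. Test $r_1$ with the intervals $[\langle a,0\rangle,\langle a,N\rangle]$, where $a\in V_1$ is adjacent to the key. Let the next key be a neighbour $x_4\in V_4$.
3. Apply the analogous test for the key $x_4$, and let the next key be a neighbour in $V_2$.
4. Probe $x_2$.

In both cases every pair of parts is examined exactly once, through a single item. The chosen vertices determine all keys and intervals. $\square$

Taking $h$ copies of the vertex set reduces clique detection to the $h$-partite case. It remains to simulate block programs. We treat the discrete cost here and the absolute cost in Appendix A.

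**Simulation with the discrete cost:** Put $g=2m+1$ and $\kappa_j(u)=-j-u/(N+1)$. The *block* $B_{j,u}$ consists of five parts, in this order:

1. $g$ copies of $\kappa_{j+1}(t)$ for each $t\in[N]\setminus E_{j,u}$;
2. $g$ copies of $\kappa_j(u)$;
3. the letters $y,y'$ for each $[y,y']\in I_{j,u}$, taking the intervals in decreasing order;
4. $g$ copies of $\kappa_{j+1}(t)$ for each $t\in E_{j,u}$;
5. $g$ copies of $\kappa_j(t)$ for each $t\in[N]\setminus\{u\}$.

Let $v$ list the blocks in lexicographic order of $(j,u)$. The automaton $\mathcal B_k$ accepts the sequences
$$w=b_1\,y_1y_1'\,b_2\cdots b_m\,y_my_m'\,b_{m+1}$$
in which $-j-1<b_j<-j$, all $y_j,y_j'$ are positive, and the instructions succeed. It is acyclic, and it rejects $v$ because $v$ is too long.

A *hit* of an alignment is a position of $v$ matched to an equal letter. Every alignment costs at least $|v|$ minus its number of hits.

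Each solution has a *standard alignment*. Take $b_j=\kappa_j(u_j)$, match $y_j,y'_j$ only to their occurrences in $B_{j,u_j}$, and let the letters $b_j$ cover the remaining factors. Then $b_j$ has $g$ hits in each $B_{j,u}$ with $u\le u_j$, and $b_{j+1}$ has $g$ hits in each $B_{j,u}$ with $u\ge u_j$. The total is
$$H=gm(N+1)+2m$$
hits, and the cost is exactly $\tau=|v|-H$.

**Lemma 2.** *An alignment of $v$ with a sequence accepted by $\mathcal B_k$ has at most $H$ hits. If it has $H$ hits, they are the hits of the standard alignment of a solution.*

*Proof.* Credit each hit to the first equal letter of $w$ matched to it. This assignment is monotone. Among the letters $b_1,\dots,b_{m+1}$, only $b_j$ and $b_{j+1}$ can have hits in $B_{j,u}$, at most $g$ each. Call the block *double* if both do. By monotonicity, there is at most one double block for each $j$.

Each of the $2m$ positive letters of $w$ has at most one hit per block. Discard its first and last hits. If it still has a hit in some block, it also had hits before and after that block, so the block contains no other hit. After the discarding, a double block therefore has at most $2g$ hits and any other block at most $g$. With fewer than $m$ double blocks, the original number of hits is at most
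$$gmN+g(m-1)+4m=H-1.$$

Otherwise there is a double block $B_{j,u_j}$ for every $j$. All hits of $y_j$ and $y'_j$ lie in this block, so each has at most one. The letters $b_j$ have at most $gm(N+1)$ hits altogether. This proves the bound $H$, and equality forces all these counts to be attained.

Within $B_{j,u_j}$, a letter $\kappa_j(\cdot)$ precedes a letter $\kappa_{j+1}(\cdot)$ only if they lie in parts 2 and 4. Hence $b_j=\kappa_j(u_j)$ and $b_{j+1}=\kappa_{j+1}(u_{j+1})$ with $u_{j+1}\in E_{j,u_j}$. Finally, $y_j$ precedes $y'_j$ in part 3 and $y_j\le y'_j$. Since the intervals are disjoint and listed in decreasing order, these letters are the endpoints of one interval. We have obtained a solution, and monotonicity identifies the hits with those of its standard alignment. $\square$

Thus $\rho(v)\le\tau$ exactly when the graph has an $h$-clique. This proves Theorem 2 for the discrete cost.

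**An unconditional bound:** For $x\in[0,1]^n$, let $\rho_x(v)$ be the DTW radius when a pair $(i,j)$ costs $x_i$ if $v_i=w_j$, and $1$ otherwise. The discrete cost is the case $x=0$. A *$(\min,+)$-circuit for $v$* computes $\rho_x(v)$, for all such $x$, from the variables $x_i$ and real constants using binary $\min$ and $+$ gates. The circuit may depend arbitrarily on $v$. This models dynamic programming whose structure does not depend on the costs, such as the shortest-path method of CFE on acyclic automata.

**Theorem 3.** *For every $k\ge1$ and infinitely many $n$, the automaton $\mathcal B_k$ rejects a sequence $v$ of length $n$ for which every $(\min,+)$-circuit has $\Omega(n^{e_k})$ gates.*

The proof is in Appendix B.

## 4 MATCHING ALGORITHMS

**Theorem 4.** *For every fixed $k$-DRA with $k\ge1$, the radius can be computed combinatorially in time $\tilde O(n^k)$ under Hamming and edit distance, and in time $\tilde O(n^{e_k})$ under discrete DTW.*

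### 4.1 REGISTER GRAPHS

For finite $P\subset\mathbb Q$, a *$P$-automorphism* is an increasing bijection of $\mathbb Q$ that fixes $P$ pointwise. Two tuples lie in the same *$P$-orbit* exactly when their entries compare in the same way with each other and with $P$.

Fix $k$ and a finite set $C$ of constants containing $0$. A *register graph* has $n$ locations, each with a value $a_p\in\mathbb Q$, and $O(n)$ rules. A rule from $p$ to $p'$ consists of a non-negative weight and a relation on $\mathbb Q^k$. The relation must be invariant under $(C\cup(\{a_p\}\cap\{a_{p'}\}))$-automorphisms. Thus a rule may refer to a location's value only if both its ends have that value.

The rules define a weighted graph $G$ on configurations $(p,\mu)$ with $\mu\in\mathbb Q^k$. We seek the distance from a source $(p_0,\bar0)$ to the configurations at given target locations.

A register graph is *layered* if its locations form a sequence of layers of bounded size, the locations in each layer share one value, and every rule stays in its layer or enters the next.

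**Proposition 1.** *This distance can be computed in time $\tilde O(n^{e_k})$, and in time $\tilde O(n^k)$ for layered register graphs.*

*Proof of Theorem 4 from Proposition 1.* Complementing the automaton if necessary, we need the distance from $v$ to its language. Let $C$ contain $0$ and its constants. For each state $q$ and position $i$, use locations $(q,i,\mathsf b)$ and $(q,i,\mathsf a)$, for "before" and "after", with value $v_i$. The source location is $(q_0,1,\mathsf b)$. The targets are $(q,n,\mathsf a)$ with $q$ final. Rules that take no transition of the automaton preserve the registers.

For Hamming distance, go from $(q,i,\mathsf b)$ to $(q',i,\mathsf a)$ by a transition on $v_i$ at weight $0$, or on an arbitrary letter at weight $1$. Go from $(q,i,\mathsf a)$ to $(q,i+1,\mathsf b)$ at weight $0$.

For edit distance, add deletions $(q,i,\mathsf b)\to(q,i,\mathsf a)$ and insertions $(q,i,\mathsf x)\to(q',i,\mathsf x)$ on an arbitrary letter, for $\mathsf x\in\{\mathsf a,\mathsf b\}$. These have weight $1$. Both graphs are layered.

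For DTW, extend the Hamming graph by locations $(q,i,\mathsf e)$ of value $v_i$. They indicate that the letter just read equals $v_i$. Add the following rules:

- $(q,i,\mathsf a)\to(q,i,\mathsf b)$ and $(q,i,\mathsf e)\to(q,i,\mathsf a)$, at weight $0$;
- $(q,i,\mathsf x)\to(q,i+1,\mathsf x)$ for $\mathsf x\in\{\mathsf a,\mathsf b\}$, at weight $1$;
- $(q,i,\mathsf b)\to(q',i,\mathsf e)$ by a transition on $v_i$, at weight $0$;
- $(q,i,\mathsf e)\to(q,i',\mathsf e)$ at weight $i'-i-1$, where $i'$ is the next occurrence of $v_i$.

Every path describes an alignment whose cost is at most the path's weight. Conversely, an alignment gives a path of equal weight. Read each letter of $w$ at the first equal position matched to it, and jump through the remaining equal positions matched to it. If there are none, read it at any position matched to it. $\square$

### 4.2 PROOF OF PROPOSITION 1

We divide the valuations into nested cells. Within a small cell, most locations cannot distinguish one valuation from another. A step between two cells can be described using only $k-1$ exact values.

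**Cells:** The *gaps* of a finite subset of $\mathbb Q$ are the maximal open intervals avoiding it. Its *pieces* are its points and its gaps.

Let $D_0=C$. Obtain $D_{\ell+1}$ by adding, in each gap of $D_\ell$ that contains values of locations, their median counted with multiplicity. Then $|D_\ell|=O(2^\ell)$, and each gap contains the values of at most $n_\ell=n/2^\ell$ locations. At the last level, $\lfloor\log_2n\rfloor+1$, we reach the set $D$ of all constants and values.

A *cell* of level $\ell$ is a non-empty set consisting of all valuations that meet exactly a given set of pieces of $D_\ell$. There are $O(2^{\ell k})$ such cells. Each is partitioned into $O(1)$ cells of the next level, its *children*. The *root* $\mathbb Q^k$ is the parent of the cells of level $0$.

Let $U_X$ be the union of the gaps met by a cell $X$. A location $p$ is *live* in $X$ if $a_p\in U_X$. At most $kn_\ell$ locations are live, and none is live at the last level.

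A $D_\ell$-automorphism acts on the gaps independently. We can therefore *localize* it to $X$ by making it the identity outside $U_X$. This preserves its action on $X$ and all its fixed points. The result also fixes the value of every location that is not live.

**Contraction:** Put $\ell_0=0$ in the layered case and $\ell_0=\lceil\frac12\log_2n\rceil$ otherwise. If $X$ has level at least $\ell_0$, let $\Lambda_X$ be its set of live locations. For other cells and for the root, let $\Lambda_X$ contain all locations.

We define graphs $G_X$ on $\Lambda_X\times X$, starting with $G$ at the root. If $X$ has parent $X^-$, let $F_X$ be the subgraph of $G_{X^-}$ induced by $\Lambda_{X^-}\times X$. Consider the non-empty paths of $F_X$ whose ends, but no inner vertices, have locations in $\Lambda_X$. Replace them by edges, keeping the least weight for each pair of ends. This gives $G_X$. Every edge of $F_X$ or $G_X$ represents a path of $G$ of the same weight.

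At level $\ell$, both graphs have the following property:

$(*)$ Edges from $p$ to $p'$, with their weights, are invariant under $(D_\ell\cup(\{a_p\}\cap\{a_{p'}\}))$-automorphisms.

The graph $F_X$ inherits $(*)$ from its parent. For $G_X$, paths with one edge need no argument. On a longer contracted path, every edge has an end that is not live, so a localized automorphism preserves the whole path.

By $(*)$, each pair of locations is described by $O(1)$ weights. Call a pair an *arc* if it carries an edge. Put $s_\ell=n_\ell$ in the layered case and $s_\ell=\min(n,n_\ell^2)$ otherwise. Both $F_X$ and $G_X$ have $O(s_\ell)$ locations and arcs. In the layered case this holds because paths cannot skip layers, so the live layers again form a layered graph.

Below level $\ell_0$ we have $G_X=F_X$. At later levels, copy the direct edges and run Dijkstra's algorithm from each $p\in\Lambda_X$ to find the longer paths, stopping at locations in $\Lambda_X$. Besides the current location, the search records the $D_\ell$-orbit of the pair of initial and current valuations. There are $O(1)$ such orbits, and the invariance just proved shows that they suffice.

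Each search takes time $\tilde O(s_\ell)$. In the layered case, it ends at the next live layer, so all searches in a cell together take time $\tilde O(n_\ell)$. The total over all cells is then $\tilde O(n^k)$. In the general case it is
$$\tilde O\Big(\sum_{\ell\ge\ell_0}2^{\ell k}n_\ell^3\Big)=\tilde O\big(n^{(k+3)/2}+n^k\big)=\tilde O(n^{e_k}).$$

**A graph on sets of configurations:** Take a cell $X$ of level $\ell$, a location $p$ of $F_X$, and a set $Z\subseteq U_X$ with $|Z|\le k-1$. For each $(D_\ell\cup Z\cup\{a_p\})$-orbit $Y\subseteq X$, create two nodes. We denote them by $\forall_X(p,Z,\mu)$ and $\exists_X(p,Z,\mu)$, where $\mu$ is any member of $Y$.

Let $\Gamma$ have these nodes and the following edges, for all permitted sets $Z,Z'$.

1. An edge $(p,\mu)\to(p',\mu')$ of $F_X$ with $p$ not live gives $\forall_X(p,Z,\mu)\to\forall_X(p',Z,\mu')$.
2. Such an edge with $p'$ not live gives $\exists_X(p,Z,\mu)\to\exists_X(p',Z,\mu')$.
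3. There are edges $\forall_X(p,Z,\mu)\to\exists_X(p,Z',\mu)$.
4. If $p\in\Lambda_X$ and $\mu$ lies in the child $X'$, there are edges $\forall_X(p,Z,\mu)\to\forall_{X'}(p,Z\cap U_{X'},\mu)$ and $\exists_{X'}(p,Z\cap U_{X'},\mu)\to\exists_X(p,Z,\mu)$.
5. Let $(p,\mu)\to(p',\mu')$ be an edge of $G_X$, where $X$ may be the root. Suppose $\mu,\mu'$ lie in different children $X_1,X_2$, and put $W=U_{X_1}\cap U_{X_2}$. If $Z$ is the set of entries of $\mu$ in $W$, or the set of entries of $\mu'$ in $W$, there is an edge $\exists_{X_1}(p,Z,\mu)\to\forall_{X_2}(p',Z,\mu')$.

Edges of types 3 and 4 have weight zero. The others keep the weight of the underlying edge.

In type 5, a permitted $Z$ always exists. Since $X_1\ne X_2$, one valuation has an entry in a piece missed by the other. That valuation has at most $k-1$ entries in $W$.

The source of $\Gamma$ is the level-0 node $\forall_X(p_0,\emptyset,\bar0)$, whose orbit is $\{\bar0\}$. Its targets are the level-0 $\exists$-nodes at target locations.

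**Lemma 3.** *The source-to-target distances in $\Gamma$ and $G$ are equal.*

*Proof.* Label a $\forall$-node with the supremum of the $G$-distances from the source to $(p,\nu)$ over $\nu\in Y$. Label an $\exists$-node with the infimum. We show that along each edge the label increases by at most the edge's weight.

For type 1, every member of the head's orbit has the form $\alpha\mu'$ with $\alpha$ localized to $X$. Then $\alpha$ also fixes $a_p$. Hence $\alpha\mu$ lies in the tail's orbit, and $(*)$ supplies the edge $(p,\alpha\mu)\to(p',\alpha\mu')$. Type 2 is symmetric. For type 3, the two orbits share $\mu$. For type 4, localizing to $X'$ shows that the child's orbit is contained in the parent's.

For type 5, let $\alpha\mu$ and $\alpha'\mu'$ be arbitrary members of the two orbits. By symmetry, assume that $Z$ consists of the entries of $\mu$ in $W$. Let $\beta$ equal $\alpha'$ on $U_{X_2}$ and $\alpha$ elsewhere. Then $\beta\mu'=\alpha'\mu'$. Also $\beta\mu=\alpha\mu$, because both maps fix $Z$. If $a_p=a_{p'}$, both maps fix that value too. By $(*)$, every member of the first orbit has an edge of the same weight to every member of the second.

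The source has label zero. It follows that the distance in $\Gamma$ is at least the distance in $G$.

For the converse, we prove the following by induction from the last level upwards. If $F_X$ has a path of weight $c$ from $(p,\mu)$ to $(p',\mu')$, then for all permitted $Z,Z'$, the graph $\Gamma$ has a path of weight at most $c$ from $\forall_X(p,Z,\mu)$ to $\exists_X(p',Z',\mu')$.

If the path avoids $\Lambda_X$, follow it with type 1 edges and finish with type 3. This covers the last level. Otherwise, use type 1 edges until its first visit to $\Lambda_X$, and type 2 edges after its last visit. The middle part contracts to a path of $G_X$ of no greater weight. Cut that path into maximal subpaths lying in single children. Apply induction to these subpaths, join them with type 5 edges, and attach both ends with type 4 edges.

Cutting a path of $G$ in the same way at the root completes the proof. $\square$

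**Making the graph finite:** The graph $\Gamma$, its source and its set of targets are invariant under $D$-automorphisms. Identifying nodes in the same orbit therefore preserves the distance, since paths lift edge by edge.

The *rank* of a number is the index of the piece of $D$ containing it. The set $U_X$ contains $O(n_\ell)$ such pieces. For fixed $X$ and $p$, a node of the quotient is specified by the ranks of the elements of $Z$ and a *shape* with $O(1)$ possibilities. The shape records the quantifier, the order type of $(Z,\mu)$ over $D_\ell\cup\{a_p\}$, and which elements of $Z$ belong to $D$.

There are thus $O(n_\ell^{k-1})$ nodes per location of $F_X$. Edges of types 1, 2, 4 and 5 involve a single set $Z$. They contribute $O(n_\ell^{k-1})$ edges per arc or location and can be listed directly.

Type 3 involves two sets, so we represent its edges indirectly. Fix both shapes. An edge exists exactly when some order type of $(Z,Z',\mu)$ extends both shapes and respects the ranks. Here, respecting the ranks means that a smaller rank gives a smaller number, and that a shared rank which is a point gives equal numbers. By density, every such order type can be realized.

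This condition depends only on comparisons between the ranks of $Z$ and those of $Z'$. Hence the successors of a node are those whose rank vectors lie in a union of $O(1)$ boxes, in a grid of side $O(n_\ell)$ and dimension at most $k-1$.

For each shape, add a node for every product of dyadic intervals in this grid. There are $O(n_\ell^{k-1})$ such products. Give each one weight-zero edges to its two halves in some coordinate, and connect each unit box to the corresponding $\exists$-node, if there is one. Any box is a union of $O(\log^{k-1}n)$ dyadic products. That many edges per node therefore replace all edges of type 3.

The resulting graph has size, and construction time,
$$\tilde O\Big(\sum_\ell2^{\ell k}s_\ell n_\ell^{k-1}\Big)=\tilde O\Big(n^k\max_\ell\frac{s_\ell}{n_\ell}\Big).$$
The ratio is $1$ in the layered case and at most $\sqrt n$ otherwise. Dijkstra's algorithm now proves Proposition 1. $\square$

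**Remark.** This also matches Theorem 3. In the DTW graph, add $x_i$ to every rule that reads $v_i$ or jumps to position $i$. The distance becomes $\rho_x(v)$. If the automaton is acyclic and rejects $v$, all graphs above are acyclic and their structure is independent of $x$. Evaluating shortest paths in topological order gives a $(\min,+)$-circuit with $\tilde O(n^{e_k})$ gates.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and discussion:** For a fixed $k$-DRA, the algorithms of CFE can be improved to exponent $k$ under Hamming and edit distance, and to exponent $\max(2,k+\frac12)$ under discrete DTW. The first exponent is optimal if formula satisfiability is hard. The second is optimal for $(\min,+)$-circuits, and conditionally for combinatorial algorithms.

Algebraic methods detect cliques faster than exhaustive search, even with weights (Alman & Vassilevska Williams, 2026). Theorem 2 therefore does not exclude algebraic improvements for DTW. Our algorithms are stated for the radius, and we have not optimized their dependence on the automaton.

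**Future work:** Does the exponent $e_k$ suffice for the absolute cost? Our algorithm uses invariance under increasing bijections, which that cost lacks. It would also be useful to know the DTW exponent for automata with equality tests only, since Theorem 2 uses the order.

## REFERENCES

A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS, 2015.

A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC, 2016.

J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.

M. Bojańczyk. *Slightly Infinite Sets*. 2019.

CFE. *Complexity of Formal Explainability for Sequential Models*. Manuscript.

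T. M. Chan. Klee's measure problem made easy. FOCS, 2013.

T. M. Chan, S. Durocher, K. G. Larsen, J. Morrison, B. T. Wilkinson. Linear-space data structures for range mode query in arrays. Theory of Computing Systems, 2014.

M. L. Fredman. On computing the length of longest increasing subsequences. Discrete Mathematics, 1975.

S. B. Gashkov, I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. Sbornik: Mathematics, 2012.

C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. JACM, 1982.

C. Jin, Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. STOC, 2022.

MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

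M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.

C. P. Schnorr. A lower bound on the number of additions in monotone computations. Theoretical Computer Science, 1976.

P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. Hawaii International Conference on System Sciences, 1971.

## APPENDIX

## A PROOF OF THEOREM 2 FOR THE ABSOLUTE COST

Take the block program of Lemma 1. Give each edge's item the weight of that edge, scaled so that every clique weighs less than $1$. All other items have weight zero. In the unweighted case, all weights are zero.

**The automaton:** Put $J=2m+1$. For each *type* $s\in[2m]$, define the pattern
$$\pi_s=(J+s,\ s-J,\ 2J,\ -1,\ 2J,\ -1).$$
Its signs alternate, and its absolute values sum to $\Pi=6J+2$. A *group* $R_s$ is obtained by replacing its third and fifth letters with arbitrary numbers that are at least $2J$, called the *payload*. The automaton accepts the sequences
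$$w=0\,R_1\,0\,R_2\,b_2\,R_3\,0\,R_4\,b_3\cdots b_m\,R_{2m-1}\,0\,R_{2m}\,0$$
in which $|b_j|\le1/(4m)$ and instruction $j$ succeeds on the payload of $R_{2j-1}$. This is an acyclic $k$-DRA depending only on $k$.

**The sequence:** Define
$$f(b)=\sum_{i=1}^N|b-i|,\qquad \sigma(u)=2u-N-1,\qquad \gamma(u)=f(u)-\sigma(u)u.$$
The convex function $f$ has slopes $\sigma(u)-1$ and $\sigma(u)+1$ on the two sides of $u\in[N]$. Therefore
$$f(b)-\sigma(u)b-\gamma(u)\ge|b-u|,\quad\text{with equality at }b=u.\tag{1}$$

Let $\delta>0$ be small. A *row* of type $s$, with data $(y,y')$ and toll $\theta\ge0$, is
$$\Big(J+s-\tfrac\delta2(\theta+y+y'),\ \ s-J,\ \ 2J+\delta y,\ \ -1,\ \ 2J+\delta y',\ \ -1\Big).$$
Put $\Theta=3N^2$. For each $(j,u)$ in lexicographic order, write the following rows:

- An *entry row* of type $2j-1$ for every $[y,y']\in I_{j,u}$. It has key $u$, data $(y,y')$ and toll $\Theta-u-\gamma(u)$. Omit the term $\gamma(u)$ if $j=1$.
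- An *exit row* of type $2j$ for every $t\in E_{j,u}$, in increasing order. It has key $t$, data $(0,0)$ and toll $\Theta+u-\gamma(t)$. Omit the term $\gamma(t)$ if $j=m$.

Add each item's weight to the toll of its row. All tolls are non-negative because $|\gamma|\le2N^2$.

Now insert *small letters* outside the rows. Write $\lambda=\delta(N+1)$.

- Put the pair $\lambda,-\lambda$ before every row and at the end.
- Put the *ladder* $\delta,\delta,2\delta,2\delta,\dots,N\delta,N\delta$ between consecutive steps $j$ and $j+1$.
- The *balance* at a row is the number of preceding letters $\lambda$ minus the number of preceding letters $-\lambda$. Before each row, add just enough letters $\pm\lambda$ to make its balance $\sigma(\text{key})$ for an entry row and $-\sigma(\text{key})$ for an exit row.

The keys of the exit rows are sorted, so $O(N)$ letters suffice for each $(j,u)$. The resulting sequence $v$ has length $n=O(N^2)$. For large $N$ it is too long to be accepted.

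Let $\bar v$ be obtained by replacing every row with its pattern and every small letter with zero. Put
$$\bar\tau=\sum_i|\bar v_i|-2m\Pi,\qquad \tau=\sum_i|v_i|-2m\Pi+\delta\big(2m\Theta-(m-1)N(N+1)\big).$$
Choose an inverse polynomial $\delta\le1/(4mN)$ so small that both $|\tau-\bar\tau|$ and $(n+|w|)\max_i|v_i-\bar v_i|$ are at most $1/4$.

The *excess* of a letter $z$ of $w$ is the sum of $|a-z|-|a|$ over the letters $a$ matched to it. An alignment is *proper* if every group is matched letter by letter to a row of its type, and no position of $v$ is matched twice.

**Improper alignments are expensive:** First compare $w$ with $\bar v$. Lowering the payload letters to $2J$ cannot increase the cost, because all letters of $\bar v$ are at most $2J$. After this change, the cost is
$$\sum_{(i,j)}|\bar v_i|+\text{total excess}.$$
The first sum is an integer and is at least $\sum_i|\bar v_i|$. Equality holds only if no non-zero letter is matched twice.

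Consider a non-zero letter $z$ of $w$. A letter $a$ of the same sign contributes at least $-|z|$ to its excess, with equality only if $|a|\ge|z|$. Any other letter contributes $|z|$. No two adjacent letters of $\bar v$ have the same non-zero sign, so the excess of $z$ is at least $-|z|$.

For equality, the factor matched to $z$ must alternate between letters of its sign and other letters, beginning and ending with the former. Such a factor contains no zero, because zeros occur in runs of length at least two.

The groups thus have integer total excess at least $-2m\Pi$, and the letters $b_j$ have total excess at least $-1/4$. Suppose both integer bounds are attained. Then each group lies within one row and, since no row letter is matched twice, matches it letter by letter. For a group of type $s$ and a row of type $s'$, the first two letters give $J+s'\ge J+s$ and $J-s'\ge J-s$. Hence $s=s'$. Each remaining letter of $w$ covers exactly one remaining factor, so the alignment is proper.

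An improper alignment therefore costs at least $\bar\tau+3/4$ against $\bar v$. It has at most $n+|w|$ pairs, so against $v$ it costs at least $\bar\tau+1/2\ge\tau+\delta$.

**Proper alignments simulate the program:** A proper alignment costs $\sum_i|v_i|$ plus its total excess. The zeros of $w$ have no excess. A group with payload $(2J+\delta z,2J+\delta z')$, matched to a row with data $(y,y')$ and toll $\theta$, has excess
$$-\Pi+\delta(\theta+|z-y|+|z'-y'|).$$

Let the chosen entry row of step $j$ belong to $(j,u_j)$. Let the chosen exit row belong to $(j,u'_j)$ and have key $t_j$. The order of the rows gives $u'_j\ge u_j$.

The letter $b_{j+1}=\delta b$ covers some complete rows, one ladder and some letters $\pm\lambda$. A complete row contributes zero excess, since three of its letters lie above both $0$ and $\delta b$, and three lie below. The ladder contributes $\delta(2f(b)-N(N+1))$. Each letter $\pm\lambda$ contributes at least $\mp\delta b$, with equality if $|b|\le N+1$. By the choice of balances, the excess of $b_{j+1}$ is at least
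$$\delta\big(2f(b)-(\sigma(t_j)+\sigma(u_{j+1}))b-N(N+1)\big).$$

Adding the tolls and applying (1), we find that the cost is $\tau+\delta\Phi$, where
$$\Phi\ge\sum_{j=1}^m(u'_j-u_j)+\sum_{j=1}^{m-1}|t_j-u_{j+1}|+\sum_{\text{groups}}\big(|z-y|+|z'-y'|\big)+\text{weight of the chosen items}.$$
Every term is non-negative.

Suppose $\Phi<1$. Then $u'_j=u_j$ for all $j$, and $t_j=u_{j+1}$ for $j<m$. Every requirement of an instruction consists of weak inequalities between payload letters. The data are integers and the payload errors sum to less than one, so the same inequalities hold for the data. The chosen items therefore form a solution of weight at most $\Phi$.

Conversely, given a solution, match the groups to the rows of its items, copy their data exactly, and put $b_j=\delta u_j$. This gives an accepted sequence for which $\Phi$ equals the solution's weight.

Hence $\rho(v)\ge\tau+\delta$ if there is no clique. Otherwise the radius is attained and equals $\tau+\delta W$, where $W<1$ is the minimum scaled weight of a clique. $\square$

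## B PROOF OF THEOREM 3

Apply the discrete reduction to the complete $h$-partite graph with parts of size $N\ge2$. It has $N^h$ cliques, and $n=\Theta(N^2)$. For a clique $K$, let $\chi_K\in\{0,1\}^n$ indicate the hits of its standard alignment. Let $\mathcal S$ be the set of these vectors. Each has exactly $H$ ones. By Lemma 2, whenever $\sum_ix_i<1$,
$$\rho_x(v)=\tau+\min_K\chi_K\cdot x.\tag{2}$$

**A property of $\mathcal S$:** The edge indicator vector of $K$ is a linear function of $\chi_K$. Indeed, an interval item is used exactly when its first endpoint is hit. The indicator that $t\in E_{j,u}$ is used is the difference between the hit indicators of $\kappa_{j+1}(t)$ in $B_{j,u}$ and in $B_{j,u-1}$, the latter being zero if $u=1$. In particular, distinct cliques give distinct vectors.

Suppose $\chi_{K_1}+\chi_{K_2}=\chi_{K_3}+\chi_{K_4}$. Then every edge of $K_1$ lies in $K_3$ or $K_4$. If $K_1$ differed from both, it would have a vertex outside $K_3$ and a vertex outside $K_4$. An edge of $K_1$ containing these (possibly equal) vertices would lie in neither. Thus
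$$\chi_{K_1}+\chi_{K_2}=\chi_{K_3}+\chi_{K_4}\quad\Longrightarrow\quad K_1\in\{K_3,K_4\}.\tag{3}$$

**Vectors at a gate:** Expand each gate $G$ formally as a minimum of functions $c+\alpha\cdot x$ with $\alpha\in\mathbb N^n$. Let $A_G$ contain the vectors of those terms for which $(c,\sum_i\alpha_i)$ is lexicographically least. At an input, this set is a singleton. At a $+$ gate, it is the sumset of the two incoming sets. At a $\min$ gate, it is one incoming set or the union of both.

At the output, this set is $\mathcal S$. To see this, note that the least constant is $\tau$, and let $F$ contain the vectors occurring with that constant. By (2) and scaling,
$$\min_{\alpha\in F}\alpha\cdot x=\min_K\chi_K\cdot x\qquad\text{for all }x\ge0.$$
For $\alpha\in F$, set $x$ to zero on the support of $\alpha$ and to one elsewhere. This shows that $\alpha\ge\chi_K$ for some $K$. Next, for any $K$, set $x$ to one on the support of $\chi_K$ and to $H+1$ elsewhere. Some $\alpha\in F$ then has coordinate sum $H$ and support inside that of $\chi_K$, which forces $\alpha=\chi_K$. The vectors of least coordinate sum in $F$ are therefore exactly $\mathcal S$.

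**Counting wires:** For each clique $K$, walk down from the output. Maintain a gate $G$ and a decomposition $\chi_K=\beta+\alpha$ such that
$$\alpha\in A_G,\qquad \beta+A_G\subseteq\mathcal S,\qquad |A_G|\ge2.$$
Start with $\beta=0$. At a $+$ gate, split $\alpha$ between its inputs, move to an input whose set has at least two elements, and add the other summand to $\beta$. At a $\min$ gate, choose an input $G'$ with $\alpha\in A_{G'}\subseteq A_G$. Move there unless $A_{G'}=\{\alpha\}$, in which case stop at the wire from $G'$ to $G$. The walk must stop, because the inputs of the circuit have singleton sets.

Suppose $K$ and $K'$ stop at the same wire. Then $\chi_K=\beta+\alpha$ and $\chi_{K'}=\beta'+\alpha$ for the same $\alpha$. Choose $\alpha'\in A_G\setminus\{\alpha\}$. All four summands in
$$\chi_K+(\beta'+\alpha')=\chi_{K'}+(\beta+\alpha')$$
belong to $\mathcal S$, and $\chi_K\ne\beta+\alpha'$. By (3), $K=K'$.

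The circuit therefore has at least $N^h$ wires, and hence at least $N^h/2=\Omega(n^{e_k})$ gates. $\square$
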